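# On the lack of fit of elliptical spectral measures and the bias it cannot detect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral measures of heavy-tailed elliptical distributions form a parametric model. Second order theory measures how far the law of the directions above a threshold $1/t$ is from its limit, whereas a goodness-of-fit test measures how far it is from the whole model. This paper asks what the second distance says about the first, for centered non-spherical elliptical distributions and Euclidean thresholds. If some moment is infinite and the lack of fit is integrable against $dt/t$, the tail must be regularly varying, possibly with index zero. Under regular variation, with no second order condition, the lack of fit and its integrals bound the bias of every parameter, except for one undetectable term: a multiple of $t^2I$ in the inverse scatter matrix. As a consequence, choosing the threshold by goodness of fit of the directions alone estimates the tail index at the adaptive rate of Carpentier and Kim, over classes that extend the second order Pareto classes. For non-spherical $t$-distributions this is faster than Hill's estimator.

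**Keywords:** elliptical distribution, spectral measure, penultimate approximation, asymptotic bias, threshold selection

## 1. Introduction

In multivariate extreme value analysis, a parametric spectral measure is commonly fitted to the directions of the largest observations, and a good fit is taken as evidence that the threshold is high enough. Tests of fit are studied by Lhaut and Segers (2024), and Wan and Davis (2019) select the threshold by testing the independence of radius and direction. Elliptical distributions supply a convenient model (Hult and Lindskog, 2002; Kim and Lee, 2025). Their tail index enters the dependence structure and can be estimated from it (Klüppelberg *et al.*, 2008; Krajina, 2012).

Kim (2024) studied the error of this model at a finite threshold. Let $\mathbf X=V\Sigma^{1/2}\mathbf W$ be elliptical, let $\Lambda_t$ be the law of $\mathbf X/|\mathbf X|$ given $|\mathbf X|>1/t$, and suppose that
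$$\bar F(x):=\mathrm P(V>x)=Cx^{-\alpha}\{1+Dx^{-\gamma}+o(x^{-\gamma})\},\qquad \alpha,\gamma,C>0. \tag{1.1}$$
He proved that $\Lambda_t=\Lambda+t^\gamma\Gamma+o(t^\gamma)$, where $\Lambda$ is the spectral measure and the signed measure $\Gamma$ governs the bias of the likelihood estimator.

However, $\Lambda$ is unknown, and a fit is judged by the distance $\Delta(t)$ from $\Lambda_t$ to the *nearest* member of the model. **Can the model fit well while the fitted parameters are wrong?** For non-spherical $\Sigma$, this paper gives the following answer.

- If $V$ has an infinite moment and $\int_0^1\Delta(t)\,dt/t<\infty$, then $\bar F$ is regularly varying (Theorem 1). No convergence of $\Lambda_t$ is assumed, and the fitted parameters may drift freely.
- Suppose that $\bar F$ is regularly varying with $\alpha>0$ and that $\Delta(t)=O(t^\kappa)$ with $\kappa\ne2$. Then the fitted tail index is $\alpha+O(t^\kappa)$, and the fitted inverse scatter matrix is proportional to $\Sigma^{-1}+ct^2I+O(t^\kappa)$ for some $c$ (Theorem 2).
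- Under (1.1) with $D\neq0$, the second order term shows up as lack of fit if and only if $\gamma\ne2$ (Corollary 2). When $\gamma=2$, as for the $t$-distribution, it biases $\Sigma$ and not $\alpha$.
- For tails satisfying (3.5) below with unknown $\kappa$, lowering the threshold until the model is rejected estimates $\alpha$ at the rate $(\log\log n/n)^{\kappa/(\alpha+2\kappa)}$ (Theorem 3). Only the directions and the ranks of the radii are used.

Several ideas have univariate predecessors. Approximation by a moving member of a limit family is known as penultimate approximation (Gomes and de Haan, 1999; Worms, 2002). The cancellation at $\gamma=2$ is the counterpart of the absorption of a location shift by a generalized Pareto fit (cf. Smith, 1987). Theorem 2 has the form of Marchaud's inequality (DeVore and Lorentz, 1993). Theorem 1 uses limits along peaks, as in the Drasin–Shea theorem (Bingham *et al.*, 1987, Chapter 5). Grama and Spokoiny (2008) chose univariate thresholds by lack-of-fit tests, and Carpentier and Kim (2015) found the adaptive minimax rate for univariate second order Pareto tails. The new ingredient is Lemma 2, which shows that ellipticity ties together the fits at neighboring thresholds.

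Section 2 introduces the model and proves two lemmas. Section 3 contains the theorems and examples.

## 2. Preliminary

### 2.1. The spectral model and its lack of fit

Let $d\ge2$, and let $\mathbf W$ have the uniform law $\mu$ on $\mathbb S^{d-1}$. Throughout, $V>0$ is unbounded and independent of $\mathbf W$, and $B=\Sigma^{-1}$ is positive definite and **not a multiple of $I$**. (Otherwise $\Lambda_t=\mu$ for every $V$.) Put $q(s)=s^\top Bs$, and let $[q_-,q_+]$ be its range on the sphere.

The direction $\mathbf S=\mathbf X/|\mathbf X|$ is independent of $V$ and has $\mu$-density $(\det B)^{1/2}q^{-d/2}$ (Tyler, 1987). The radius is $R=|\mathbf X|=V/\sqrt{q(\mathbf S)}$. Hence
$$\frac{d\Lambda_t}{d\mu}\propto G(q/t^2),\qquad G(u)=u^{-d/2}\bar F(\sqrt u). \tag{2.1}$$

For positive definite $A$, let $P_{a,A}$ be the probability measure with $\mu$-density proportional to $(s^\top As)^{-(a+d)/2}$. The model is $\mathcal M=\{P_{a,A}:a\ge0\}$. If $\bar F$ is regularly varying with exponent $-\alpha$, then by (2.1) the density of $\Lambda_t$ converges uniformly to that of $\Lambda=P_{\alpha,B}$.

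Let $\mathcal H$ be the Sobolev space of order $d$ on the sphere, with a rotation invariant Hilbert norm. It consists of continuous functions and contains all smooth ones. For a signed measure $Q$, define
$$\|Q\|_*=\sup_{\|f\|_{\mathcal H}\le1}\Big|\int f\,dQ\Big|,\qquad \|Q\|_1=|Q|(\mathbb S^{d-1}),\qquad \|Q\|_\infty=\operatorname{ess\,sup}\Big|\frac{dQ}{d\mu}\Big|.$$
With $\sigma=\|\delta_s\|_*$, which does not depend on $s$, we have $\|Q\|_*\le\sigma\|Q\|_1\le\sigma\|Q\|_\infty$. Unless specified, $\|\cdot\|$ is any one of these three norms. The *lack of fit* is
$$\Delta(t)=\inf_{P\in\mathcal M}\|\Lambda_t-P\|.$$

Let $\mathcal E$ be the space of symmetric matrices orthogonal to $B$ and $I$ in the trace inner product. Every symmetric matrix near $B$ is a positive multiple of a unique $B+bI+E$ with $E\in\mathcal E$. We therefore use the coordinates
$$\theta=(a,b,E),\qquad P_\theta=P_{a,B+bI+E}.$$
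The map $\theta\mapsto P_\theta$ is smooth in all three norms. The letter $K$ denotes constants that may change from line to line.

**Lemma 1.**

(i) *Let $N$ be symmetric and let $J\subset(q_-,q_+)$ be a nonempty open interval. If $s^\top Ns$ is a function of $q(s)$ almost everywhere on $\{q\in J\}$, then $N\in\operatorname{span}(B,I)$.*

(ii) *Suppose that $P_{a_n,A_n}\in\mathcal M$ converges weakly to a law with $\mu$-density $h(q)$. Then $h$ has a positive smooth version on $[q_-,q_+]$, and either this version is constant or $-h/h'$ is affine.*

(iii) *If the limit in (ii) is $P_{\alpha,B}$ with $\alpha\ge0$, then $a_n\to\alpha$ and suitable multiples of $A_n$ converge to $B$.*

**Proof:** (i) Take $B$ diagonal. Sign changes of the coordinates preserve $q$ and $\mu$. They therefore preserve $s^\top Ns$ on an open set, so $N$ is diagonal. Both quadratic forms are now linear in $(s_1^2,\dots,s_d^2)$, which has a positive density on the simplex. By Fubini's theorem, $\sum N_{jj}s_j^2$ is constant on some slice $\{q=u\}$ through the interior of the simplex. Thus the diagonal of $N$ is orthogonal to every vector orthogonal to the diagonals of $B$ and $I$, which proves (i).

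(ii) Scale $A_n$ to have smallest eigenvalue 1. Write $A_n=I+\xi_nN_n$ with $\xi_n=2/(a_n+d)\le2/d$, so that $N_n$ is singular and positive semidefinite. The unnormalized density $f_n=(1+\xi_ns^\top N_ns)^{-1/\xi_n}$ satisfies
$$\exp(-s^\top N_ns)\le f_n(s)\le(1+2s^\top N_ns/d)^{-d/2}.$$
Let $l_n$ be the largest eigenvalue of $N_n$. Suppose that, along a subsequence, $l_n\to\infty$ and $N_n/l_n\to N_0\neq0$. A cap of radius $l_n^{-1/2}$ around a null vector of $N_n$ gives $\int f_n\,d\mu\ge K^{-1}l_n^{-(d-1)/2}$. On the other hand, $f_n=O(l_n^{-d/2})$ on $\{s^\top N_0s>\delta\}$ for each $\delta>0$. The limit law is then carried by the $\mu$-null set $\{s^\top N_0s=0\}$, a contradiction.

Hence $(\xi_n,N_n)$ is bounded. For any limit point $(\xi,N)$ we have $h(q)\propto(1+\xi s^\top Ns)^{-1/\xi}$, read as $\exp(-s^\top Ns)$ if $\xi=0$. By (i), $N=xB+yI$ for some $x,y$. Either $x=0$, or
$$-h(u)/h'(u)=(1+\xi y)/x+\xi u .$$

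(iii) Here $-h/h'=2u/(\alpha+d)$. Every limit point thus has $\xi=2/(\alpha+d)$ and $1+\xi y=0$, so that $I+\xi N$ is a multiple of $B$. $\square$

By (iii) and compactness, if $\Lambda_t$ is close enough to $P_{\alpha,B}$, then the infimum $\Delta(t)$ is attained and every minimizer has coordinates close to $(\alpha,0,0)$. We write $\theta_t=(a_t,b_t,E_t)$ for any minimizer.

### 2.2. Comparison of the fits at two thresholds

The next lemma makes no assumption on the form of the tail of $V$.

**Lemma 2.** *Let $\alpha\ge0$. There are an open neighborhood $U$ of $\theta_0=(\alpha,0,0)$ and constants $\omega>1$ and $K$, depending only on $\alpha$ and $B$, with the following property. If $0<t_1\le t_2\le\omega t_1$ and $\theta_i=(a_i,b_i,E_i)\in U$ for $i=1,2$, then*
$$|E_1|+|E_2|+|a_1-a_2|+\big|b_1-(t_1/t_2)^2b_2\big|\le K\varepsilon,$$
*where $\varepsilon=\|\Lambda_{t_1}-P_{\theta_1}\|_*+\|\Lambda_{t_2}-P_{\theta_2}\|_*$.*

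**Proof:** We take $U$ bounded, so it suffices to treat small $\varepsilon$. Put $m=(\alpha+d)/2$, and let $J$ be the open interval between the two smallest distinct eigenvalues of $B$. It contains no critical value of $q$. Consequently, under $\mu$, the density $w$ of $q$ and the conditional means $e_E(u)=\mathrm E(s^\top Es\mid q=u)$ are smooth on $J$, and $w>0$ there.

We first bound $E_i$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(J)$, and put
$$\psi_E(s)=\chi(q)\{s^\top Es-e_E(q)\}.$$
This smooth function integrates to zero against every law whose density is a function of $q$. In particular it does so against $\Lambda_t$ and $P_{(a,b,0)}$. Let $\Psi(\theta)$ be the linear functional $\tilde E\mapsto\int\psi_{\tilde E}\,dP_\theta$ on $\mathcal E$. Then $\Psi(a,b,0)=0$ and $|\Psi(\theta_i)|\le K\varepsilon$. The derivative of $\Psi$ in $E$ at $\theta_0$ is the bilinear form
$$-m\int\frac{\chi(q)}q\{s^\top Es-e_E(q)\}\{s^\top\tilde Es-e_{\tilde E}(q)\}\,dP_{\theta_0},$$
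which is negative definite by Lemma 1(i). Hence $|E|\le K|\Psi(\theta)|$ near $\theta_0$, and $|E_i|\le K\varepsilon$. At the cost of a constant factor in $\varepsilon$, we may now assume that $E_1=E_2=0$.

Next we compare $(a_1,b_1)$ with $(a_2,b_2)$. The functions $u^{-m}$, $u^{-m}\log u$ and $u^{-m-1}$ are linearly independent on $J$. Choose $\varphi_0,\varphi_1,\varphi_2\in C_c^\infty(J)$ biorthogonal to them with respect to $du$. Choose $\omega>1$ so that the functions $\varphi_j(\cdot/\tau)$, $1\le\tau\le\omega^2$, are supported in one compact subset of $J$. Define
$$L_\tau(P)=\Big(\int\frac{\varphi_j(q/\tau)}{w(q)}\,dP\Big)_{j=0,1,2},\qquad \pi(z_0,z_1,z_2)=\Big(\frac{z_1}{z_0},\frac{z_2}{z_0}\Big).$$
The maps $L_\tau$ are uniformly bounded for $\|\cdot\|_*$. If $P$ has density proportional to $h(q)$, then $L_\tau(P)$ is a positive multiple of $\big(\int\varphi_j(u)h(\tau u)\,du\big)_j$. Taking $\tau=(t_2/t_1)^2$ and using (2.1), we find that $L_\tau(\Lambda_{t_2})$ is a positive multiple of $L_1(\Lambda_{t_1})$. We also obtain
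$$\pi L_\tau(P_{(a,b,0)})=T(a,b/\tau),\qquad T(a,b)=\pi\Big(\Big(\int\varphi_j(u)(u+b)^{-(a+d)/2}du\Big)_j\Big).$$

The zeroth coordinate of $L_\tau(P_{\theta_0})$ is bounded away from zero. So the maps $\pi L_\tau$ are uniformly Lipschitz near $P_{\theta_0}$. Since $\pi L_\tau(\Lambda_{t_2})=\pi L_1(\Lambda_{t_1})$, it follows that
$$|T(a_1,b_1)-T(a_2,b_2/\tau)|\le K\varepsilon.$$
By biorthogonality, the Jacobian of $T$ at $(\alpha,0)$ is $\operatorname{diag}(-1/2,-m)$. The inverse function theorem finishes the proof. $\square$

Lemma 2 can be iterated. Suppose that $t<t'$ and that $\theta_v\in U$ for all $v\in[t,t']$. Then
$$|a_t-a_{t'}|\le K\Big\{\Delta(t)+\Delta(t')+\int_t^{t'}\frac{\Delta(v)}v\,dv\Big\}, \tag{2.2}$$
$$\Big|\frac{b_t}{t^2}-\frac{b_{t'}}{t'^2}\Big|\le K\Big\{\frac{\Delta(t)}{t^2}+\frac{\Delta(t')}{t'^2}+\int_t^{t'}\frac{\Delta(v)}{v^3}\,dv\Big\}. \tag{2.3}$$
This is immediate if $t'\le\omega t$. Otherwise, cut $[t,t']$ into intervals whose endpoint ratios lie in $[\omega^{1/4},\omega^{1/2}]$. In each, pick a point at which $\Delta$ is at most its average with respect to $dv/v$. Together with $t$ and $t'$, these points have consecutive ratios at most $\omega$. Summing Lemma 2 along them gives (2.2) and (2.3).

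## 3. Main result

We first show that regular variation need not be assumed.

**Theorem 1.** *Suppose that $\mathrm EV^r=\infty$ for some $r>0$ and that $\int_0^1\Delta(t)\,dt/t<\infty$. Then $\bar F$ is regularly varying with exponent $-\alpha$ for some $\alpha\ge0$.*

**Proof:** We may work with the weakest norm $\|\cdot\|_*$. Call a sequence $x_n\to\infty$ *tame* if $\Phi_n(y)=\bar F(x_ny)/\bar F(x_n)$ is bounded in $n$ for each $y>0$.

*Step 1: every tame sequence has a subsequence along which $\Phi_n(y)\to y^{-a}$ locally uniformly, for some $a\ge0$.* We call $a$ a limit index.

By Helly's theorem we may assume that $\Phi_n\to\Phi$ pointwise, where $\Phi$ is finite and nonincreasing and $\Phi(1)=1$. For each $\delta>0$, the integral condition gives $\int_\delta^\infty\Delta(1/(x_ny))\,dy/y\to0$. So we may also assume that $\Delta(1/(x_ny))\to0$ for almost every $y$.

Put $g(u)=u^{-d/2}\Phi(\sqrt u)$ and $u_1=\sup\{u:g(u)>0\}\ge1$. Take such a $y$ with $y^2q_-<u_1$. By (2.1) and bounded convergence, $\Lambda_{1/(x_ny)}$ tends to the law with density proportional to $g(y^2q)$. That law is therefore a weak limit of members of $\mathcal M$. By Lemma 1(ii) and monotonicity, $g$ is positive and smooth on $(y^2q_-,y^2q_+)$. Since $g$ is strictly decreasing where it is positive, $-g/g'$ is affine there.

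If $u_1$ were finite, one of these intervals would contain it, which is impossible. Hence the intervals cover $(0,\infty)$, and $-g/g'=\zeta+\xi u$ throughout, with $\zeta,\xi\ge0$. If $\zeta>0$, then $g$ is bounded near zero, contrary to $g(u)\ge u^{-d/2}$ for $u\le1$. Thus $\zeta=0$ and $\Phi$ is a power. The convergence is locally uniform by monotonicity.

*Step 2: a tame sequence exists.* The function $x^{r+1}\bar F(x)$ is unbounded. Choose $x_n\le n$ at which it attains at least half of its supremum over $(0,n]$. Then $x_n\to\infty$ and $\Phi_n(y)\le2y^{-r-1}$ for $y\le1$. Pass to a subsequence with limit index $\alpha$, and take $U$ from Lemma 2 for this $\alpha$.

*Step 3: the function $\iota(x)=\log_2\{\bar F(x)/\bar F(2x)\}$ tends to $\alpha$.* Suppose not. Then there is $\delta>0$ such that $|\iota(x)-\alpha|>\delta$ for arbitrarily large $x$. Decrease $\delta$ so that $(a,0,0)\in U$ whenever $|a-\alpha|\le\delta$, and put
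$$y_n=\inf\{x\ge x_n:|\iota(x)-\alpha|>\delta\}.$$
Since $\iota(x_ny)\to\alpha$ locally uniformly in $y$, we have $y_n/x_n\to\infty$. For each fixed $j$ and all large $n$, we also have $|\iota-\alpha|\le\delta$ on $[2^{-j}x_n,y_n)$. Consequently, every sequence chosen from $[x_n,y_n]$ is tame, and its limit indices lie within $\delta$ of $\alpha$. By Step 1 and Lemma 1(iii), applied along subsequences, $\theta_t\in U$ for all $t\in[1/y_n,1/x_n]$ once $n$ is large.

Pass to a subsequence along which $y_n$ has limit index $\alpha_1$. The interval $[y_n,2y_n]$ contains points at which $|\iota-\alpha|>\delta$, so $|\alpha_1-\alpha|\ge\delta$. Moreover, $a_{1/x_n}\to\alpha$ and $a_{1/y_n}\to\alpha_1$, and $\Delta$ tends to zero at both endpoints. Now (2.2) yields
$$|\alpha_1-\alpha|\le K\lim_{n\to\infty}\int_0^{1/x_n}\frac{\Delta(t)}t\,dt=0,$$
a contradiction.

Thus $\iota(x)\to\alpha$. Every sequence tending to infinity is then tame, and $\alpha$ is its only limit index. This is regular variation. $\square$

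The next theorem bounds the bias of the best fit.

**Theorem 2.** *Let $\bar F$ be regularly varying with exponent $-\alpha<0$. There are $t_0>0$ and $K$ such that, for $t\le t_0$,*
$$|E_t|\le K\Delta(t), \tag{3.1}$$
$$|a_t-\alpha|\le K\Big\{\Delta(t)+\int_0^t\frac{\Delta(v)}v\,dv\Big\}, \tag{3.2}$$
$$|b_t|\le K\Big\{t^2+\Delta(t)+t^2\int_t^{t_0}\frac{\Delta(v)}{v^3}\,dv\Big\}. \tag{3.3}$$
*If $\int_0^{t_0}\Delta(v)v^{-3}dv<\infty$, there is also $c\in\mathbb R$ such that*
$$|b_t-ct^2|\le K\Big\{\Delta(t)+t^2\int_0^t\frac{\Delta(v)}{v^3}\,dv\Big\}. \tag{3.4}$$

**Proof:** Since $\|\Lambda_t-\Lambda\|_\infty\to0$, we have $\Delta(t)\to0$ and $\theta_t\to(\alpha,0,0)$. Choose $t_0$ so that $\theta_t\in U$ for $t\le t_0$. Lemma 2 with $t_1=t_2$ gives (3.1). Letting the lower endpoint in (2.2) tend to zero gives (3.2), and (2.3) with $t'=t_0$ gives (3.3).

Under the last assumption, there are $v_n\downarrow0$ with $\Delta(v_n)/v_n^2\to0$. By (2.3), $b_{v_n}/v_n^2$ is a Cauchy sequence. Call its limit $c$. Applying (2.3) to $[v_n,t]$ and letting $n\to\infty$ gives (3.4). $\square$

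This identifies the tails for which the model fits at a given rate. Put
$$H_{\alpha,c}(x)=x^{-\alpha}(1+c/x^2)^{-(\alpha+d)/2}.$$
If $\bar F=CH_{\alpha,c}$ for large $x$, then $G(u)=C(u+c)^{-(\alpha+d)/2}$ for large $u$. Hence $\Lambda_t=P_{\alpha,B+ct^2I}$ *exactly* for small $t$.

**Corollary 1.** *Let $\bar F$ be as in Theorem 2, and let $\kappa>0$, $\kappa\ne2$. Then $\Delta(t)=O(t^\kappa)$ if and only if*
$$\|\Lambda_t-P_{\alpha,B+ct^2I}\|=O(t^\kappa)\quad\text{for some }c\in\mathbb R .$$
*For the norm $\|\cdot\|_\infty$, this holds if and only if, for some $C>0$ and $c\in\mathbb R$,*
$$\bar F(x)=CH_{\alpha,c}(x)\{1+O(x^{-\kappa})\}. \tag{3.5}$$

**Proof:** If $\Delta(t)=O(t^\kappa)$, Theorem 2 gives $\theta_t=(\alpha,ct^2,0)+O(t^\kappa)$. Here we use (3.3) and $c=0$ when $\kappa<2$, and (3.4) when $\kappa>2$. The first display follows because $\theta\mapsto P_\theta$ is Lipschitz. Its converse is trivial.

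By (2.1) and right continuity, the first display with $\|\cdot\|_\infty$ says that $\log(\bar F/H_{\alpha,c})$ has oscillation $O(t^\kappa)$ on $(\sqrt{q_-}/t,\sqrt{q_+}/t)$. This follows from (3.5). Conversely, summing the oscillations over a geometric sequence of overlapping intervals gives (3.5). $\square$

**Corollary 2.** *Assume (1.1) with $D\ne0$.*

(i) *If $\gamma\ne2$, then $\Delta(t)\asymp t^\gamma$.*

(ii) *If $\gamma=2$, then $\Delta(t)=o(t^2)$ and $\theta_t=(\alpha,ct^2,0)+o(t^2)$, where $c=-2D/(\alpha+d)$.*

**Proof:** By (2.1), we have $\Lambda_t=\Lambda+t^\gamma\Gamma+o(t^\gamma)$ in $\|\cdot\|_\infty$, where
$$d\Gamma=D\Big(q^{-\gamma/2}-\int q^{-\gamma/2}d\Lambda\Big)d\Lambda$$
is the measure of Kim (2024). The derivative of $P_\theta$ at $\theta_0$ in a direction $(\dot a,\dot b,\dot E)$ has $\Lambda$-density
$$\text{const}-\frac{\dot a}2\log q-\frac{\alpha+d}2\cdot\frac{\dot b+s^\top\dot Es}q. \tag{3.6}$$

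If $\gamma=2$, then $\Gamma$ is the derivative in the direction $(0,c,0)$. Thus $\|\Lambda_t-P_{(\alpha,ct^2,0)}\|=o(t^2)$, and Lemma 2 with $t_1=t_2=t$ gives (ii).

Now let $\gamma\ne2$. Clearly $\Delta(t)=O(t^\gamma)$, and Lemma 2 gives $\theta_t-\theta_0=O(t^\gamma)$. If $\Delta(t)/t^\gamma\to0$ along a sequence, then a limit point of $(\theta_t-\theta_0)/t^\gamma$ represents $d\Gamma/d\Lambda$ in the form (3.6). Lemma 1(i) forces $\dot E=0$. This contradicts the linear independence of $u^{-\gamma/2}$, $1$, $\log u$ and $1/u$. $\square$

We turn to estimation from an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_n$. Let $\hat\Lambda_k$ be the empirical law of the directions of the $k$ observations with the largest radii. Put
$$\mathcal K_n=\big\{\lceil(1+1/\log n)^j\rceil:j\ge0\big\}\cap[\log n,\;n/\log n],\qquad z_n=\sigma\big(1+\sqrt{6\log\log n}\big).$$
Say that $k\in\mathcal K_n$ is *accepted* if some $P_{a,A}\in\mathcal M$ satisfies
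$$\|\hat\Lambda_k-P_{a,A}\|_*\le2z_n/\sqrt k. \tag{3.7}$$
Let $\hat k$ be the largest $k\in\mathcal K_n$ such that all grid points up to $k$ are accepted. Let $\hat\alpha$ be the index $a$ of any measurably chosen solution of (3.7) at $\hat k$. If the first grid point is rejected, set $\hat\alpha=0$.

For $L\ge2$, let $\mathcal V_L$ be the class of laws of $V$ such that
$$\Big|\frac{\bar F(x)}{CH_{\alpha,c}(x)}-1\Big|\le Lx^{-\kappa}\quad\text{for }x\ge L,$$
with $\alpha,\kappa,C\in[1/L,L]$ and $|c|\le L$. The estimator uses neither $B$ nor any of these constants.

**Theorem 3.** *There is $K=K(B,L)$ such that, uniformly over $\mathcal V_L$,*
$$\mathrm P\Big(|\hat\alpha-\alpha|\le K\Big(\frac{\log\log n}n\Big)^{\kappa/(\alpha+2\kappa)}\Big)\to1 .$$

**Proof:** All bounds below are uniform over $\mathcal V_L$. By compactness of $[1/L,L]$, Lemma 2 holds with common $\omega$ and $K$, and with $U$ a ball of fixed radius around $(\alpha,0,0)$. Lemma 1(iii) is likewise uniform in $\alpha$.

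Let $R_{(k+1)}$ be the $(k+1)$th largest radius, and put $t_k=1/R_{(k+1)}$. The law of $R$ is continuous, because that of $q(\mathbf S)$ is. Given $t_k$, the measure $\hat\Lambda_k$ is therefore distributed as the empirical law of $k$ independent draws from $\Lambda_{t_k}$.

Since $\|\cdot\|_*$ is a Hilbert norm, $\|\hat\Lambda_k-\Lambda_{t_k}\|_*$ has conditional mean at most $\sigma/\sqrt k$. Changing one draw changes it by at most $2\sigma/k$. By the bounded differences inequality, it exceeds $z_n/\sqrt k$ with probability at most $(\log n)^{-3}$. As $|\mathcal K_n|=O(\log^2n)$, with probability tending to one,
$$\|\hat\Lambda_k-\Lambda_{t_k}\|_*\le z_n/\sqrt k\quad\text{for all }k\in\mathcal K_n. \tag{3.8}$$

Next, $\mathrm P(R>1/t)\sim c_1t^\alpha$ with $c_1=C\,\mathrm E\,q(\mathbf S)^{-\alpha/2}$. The survival function of $R$ maps $R_{(k+1)}$ to the $(k+1)$th smallest of $n$ uniform variables. Representing these by partial sums of exponential variables and using the strong law, we get
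$$\max_{k\in\mathcal K_n}\big|t_k(c_1n/k)^{1/\alpha}-1\big|\to0\quad\text{in probability}.$$
We may thus work on an event on which (3.8) holds, $t_k\asymp(k/n)^{1/\alpha}$, and the thresholds at consecutive grid points have ratio at most $\sqrt\omega$. On this event, (2.1) gives a constant $K_1$ such that
$$\|\Lambda_{t_k}-P_{(\alpha,ct_k^2,0)}\|_*\le K_1(k/n)^{\kappa/\alpha}. \tag{3.9}$$

Let $k_0$ be the largest grid point with $K_1(k/n)^{\kappa/\alpha}\le z_n/\sqrt k$. For large $n$ it exists, and
$$z_n/\sqrt{k_0}\asymp(z_n^2/n)^{\kappa/(\alpha+2\kappa)}.$$
By (3.8) and (3.9), every grid point up to $k_0$ is accepted. Hence $\hat k\ge k_0$.

For each grid point $k\in[k_0,\hat k]$, choose a solution $P^{(k)}$ of (3.7), with index $a^{(k)}$, such that $a^{(\hat k)}=\hat\alpha$. Then
$$\|\Lambda_{t_k}-P^{(k)}\|_*\le3z_n/\sqrt k. \tag{3.10}$$
Since $k\le n/\log n$, (3.9) and (3.10) show that $\|P^{(k)}-\Lambda\|_*\to0$ uniformly in these $k$. So their coordinates lie in $U$ for large $n$. Lemma 2 at the single threshold $t_{k_0}$ now gives $|a^{(k_0)}-\alpha|\le Kz_n/\sqrt{k_0}$.

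Finally, let $k_{j+1}$ be the first grid point $k\le\hat k$ with $t_k\ge\sqrt\omega\,t_{k_j}$. If there is none, put $k_{j+1}=\hat k$ and stop. Then $t_{k_{j+1}}\le\omega t_{k_j}$ and $k_j\ge K^{-1}\omega^{j\alpha/2}k_0$. Lemma 2 and (3.10) yield
$$|\hat\alpha-a^{(k_0)}|\le K\sum_j\frac{z_n}{\sqrt{k_j}}\le\frac{Kz_n}{\sqrt{k_0}},$$
which proves the theorem. $\square$

For $c=0$, the condition defining $\mathcal V_L$ is a second order Pareto condition with $\beta=\kappa/\alpha$. The rate in Theorem 3 is then $(\log\log n/n)^{\beta/(2\beta+1)}$. Carpentier and Kim (2015) proved this to be the adaptive minimax rate for a directly observed univariate sample with unknown $\beta$. Theorem 3 attains it without the values of the radii, and retains it when $c\ne0$. The constant $K$ is not explicit.

**Remark 1.** The term $ct^2I$ cannot be detected from the directions above a single threshold. Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, fix $b<\alpha q_-/(\alpha+d)$, and let $t$ be small. Define a second elliptical law by $\tilde B=B-bI$ and
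$$\mathrm P(\tilde V>x)=(\det B/\det\tilde B)^{1/2}H_{\alpha,\,b/t^2}(x),\qquad x\ge\sqrt{q_--b}\,/\,t,$$
with the remaining mass at the left endpoint. The bound on $b$ makes this function decreasing. For both laws,
$$\mathrm P(R>1/t,\ \mathbf S\in ds)=(\det B)^{1/2}\,t^\alpha\,q(s)^{-(\alpha+d)/2}\,\mu(ds).$$
The number of exceedances and their unordered directions thus have the same distribution under both laws, and the model fits both perfectly. Yet the shapes differ whenever $b\ne0$.

**Remark 2.** Neither hypothesis of Theorem 1 can be dropped, and the restriction $\kappa\ne2$ in Corollary 1 is needed. Each tail below is specified for large $x$.

- If $\bar F(x)=x^de^{-x^2}$, then $\Lambda_t$ has density proportional to $e^{-q/t^2}$. This is a uniform limit of model densities, so $\Delta(t)=0$ for small $t$, although the tail is light.
- If $\bar F(x)=\exp\{-\int_e^x(2+\sin\log\log y)\,dy/y\}$, then $\Delta(t)=O(1/\log(1/t))$ and $\mathrm EV^3=\infty$. However, $\bar F$ is not regularly varying.
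- If $\bar F(x)=x^{-\alpha}(1+x^{-2}\log x)$, then $\Lambda_t$ is within $O(t^2)$ of $P_{\alpha,B+bI}$ with $b=-2t^2\log(1/t)/(\alpha+d)$. Thus $\Delta(t)=O(t^2)$, while $b_t/t^2$ is unbounded by Lemma 2.

**Remark 3.** Kim (2024, Remark 1) relates the bias of the likelihood estimator to $\int f\,d\Gamma$, where $f$ is the score. When $\gamma=2$, we found that $\Gamma=c\,\partial_bP_\theta$ at $\theta_0$. Hence
$$\mathcal I^{-1}\int f\,d\Gamma=(0,c,0),$$
where the Fisher information $\mathcal I$ is nonsingular by (3.6) and Lemma 1(i). This bias term leaves $\alpha$ and the eigenvectors of $\Sigma$ unchanged, and shifts all eigenvalues of $\Sigma^{-1}$ equally.

**Remark 4.** Consider the non-spherical $t$-distribution with $\nu$ degrees of freedom. Here $V^2/d$ has the $F(d,\nu)$ law. (Kim (2024, Remark 2) uses $F(1,\nu)$ for $V^2$, which affects the constants but not $\alpha$ or $\gamma$.) The density of $V$ is proportional to $x^{-\nu-1}(1+\nu/x^2)^{-(\nu+d)/2}$, so
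$$\bar F(x)=Cx^{-\nu}\Big\{1-\frac{\nu^2(\nu+d)}{2(\nu+2)}x^{-2}+O(x^{-4})\Big\}.$$
Thus (3.5) holds with $\alpha=\nu$, $c=\nu^2/(\nu+2)$ and $\kappa=4$. The distance from $\Lambda_t$ to $\Lambda$ is of exact order $t^2$, but the lack of fit and the bias of the fitted tail index are $O(t^4)$.

Theorem 3 gives the rate $(\log\log n/n)^{4/(\nu+8)}$. Hill's estimator on the radii has best rate $n^{-2/(\nu+4)}$ (Hall, 1982), which is slower for every $\nu$. Radial estimators can also be improved by modeling the second order term (Feuerverger and Hall, 1999). For the directions, the scatter parameter already makes that correction.

## References

Bingham NH, Goldie CM, and Teugels JL (1987). *Regular Variation*, Cambridge University Press, Cambridge.

Carpentier A and Kim AKH (2015). Adaptive and minimax optimal estimation of the tail coefficient, *Statistica Sinica*, **25**, 1133–1144.

DeVore RA and Lorentz GG (1993). *Constructive Approximation*, Springer, Berlin.

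Feuerverger A and Hall P (1999). Estimating a tail exponent by modelling departure from a Pareto distribution, *The Annals of Statistics*, **27**, 760–781.

Gomes MI and de Haan L (1999). Approximation by penultimate extreme value distributions, *Extremes*, **2**, 71–85.

Grama I and Spokoiny V (2008). Statistics of extremes by oracle estimation, *The Annals of Statistics*, **36**, 1619–1648.

Hall P (1982). On some simple estimates of an exponent of regular variation, *Journal of the Royal Statistical Society: Series B*, **44**, 37–42.

Hult H and Lindskog F (2002). Multivariate extremes, aggregation and dependence in elliptical distributions, *Advances in Applied Probability*, **34**, 587–608.

Kim M (2024). On the second order property of elliptical multivariate regular variation, *Communications for Statistical Applications and Methods*, **31**.

Kim M and Lee S (2025). Maximum likelihood estimation of elliptical tail, *Journal of Multivariate Analysis*, **205**.

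Klüppelberg C, Kuhn G, and Peng L (2008). Semi-parametric models for the multivariate tail dependence function: the asymptotically dependent case, *Scandinavian Journal of Statistics*, **35**, 701–718.

Krajina A (2012). A method of moments estimator of tail dependence in meta-elliptical models, *Journal of Statistical Planning and Inference*, **142**, 1811–1823.

Lhaut S and Segers J (2024). Testing parametric models for the angular measure for bivariate extremes, arXiv:2411.12673.

Smith RL (1987). Estimating tails of probability distributions, *The Annals of Statistics*, **15**, 1174–1207.

Tyler DE (1987). Statistical analysis for the angular central Gaussian distribution on the sphere, *Biometrika*, **74**, 579–589.

Wan P and Davis RA (2019). Threshold selection for multivariate heavy-tailed data, *Extremes*, **22**, 131–166.

Worms R (2002). Penultimate approximation for the distribution of the excesses, *ESAIM: Probability and Statistics*, **6**, 21–31.
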